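# A Short Derivation of the Null Distributions of Tests for the Emergence, Collapse, and Recovery Dates of a Bubble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurozumi and Skrobotov (2025) obtain confidence sets for the dates of a mildly explosive bubble from likelihood ratio and Elliott–Müller-type tests. We give a short, self-contained derivation of the null distributions of their statistics. The setting is theirs: martingale difference shocks obeying a law of large numbers and an invariance principle, true subsample endpoints, a consistent variance estimator and, for the recovery date, unequal explosion and collapse exponents. The proof rests on one deterministic inequality, obtained by solving the autoregression outward from the peak. The same inequality confirms their results under the alternative for the emergence date. For the other two dates, some of those results require the true date to lie in the search range, and one collapse-date test is inconsistent when explosion and collapse are fast.

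## 1 Introduction

The recursive right-tailed unit root tests of Phillips et al. (2011) and Phillips et al. (2015a,b) made the mildly explosive autoregression a standard model of asset price bubbles. Least squares estimation of the dates at which such an episode begins and ends was subsequently studied by Harvey et al. (2017), Pang et al. (2021), and Kurozumi and Skrobotov (2023).

Kurozumi and Skrobotov (2025) (hereafter KS) moved from point estimates to confidence sets, using the test inversion approach of Elliott and Müller (2007) and Eo and Morley (2015). Their main result, Theorem 1, gives the null distributions of seven statistics for the emergence date, and Theorems 3 and 5 are its counterparts for the collapse and recovery dates. Their proof, the only one we know, identifies the dominant terms regime by regime. For Theorem 1 it imports a uniform expansion of the process and the orders of martingale sums from Phillips et al. (2015b, Lemmas A1 and A5) and Kurozumi and Skrobotov (2023, Lemma 2). The later theorems also draw on Lemma 3 of the latter paper and on Kurozumi and Hayakawa (2009, Lemma 2).

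In this article, we replace these inputs by one observation. Moving away from the peak in either direction, the autoregression never amplifies an error. Hence, if $g_t$ is the path without shocks and $\xi$ is chosen so that $\xi g_t$ meets the data at the peak, then

$$\max_{0\le t\le T}|y_t-\xi g_t|\le\sum_{t=1}^T|\varepsilon_t|. \tag{1}$$

The right side is $O_p(T)$, whereas $g_t$ becomes exponentially large. The explosive sample moments are therefore geometric series multiplied by $\xi^2$, and the approximation is automatically uniform over all windows. Theorem 1 then needs only (1), one variance bound, and the usual unit root calculation. The inequality also justifies raising the estimated coefficients to powers of order $T$, a step for which the consistency invoked by KS is not enough.

The argument carries over to the other two dates. One further elementary lemma is needed, for the recovery date when the collapse is faster than the explosion. We thus prove Theorems 1, 2, 3, and 5 of KS in full under their conventions, which are recalled in Sections 2 and 3. Their Theorems 4 and 6, on alternatives for the collapse and recovery dates, do not hold exactly as stated, and we prove corrected versions.

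The ideas behind (1) are classical. Dividing an explosive series by its growth factor goes back at least to Anderson (1959), and Phillips and Magdalinos (2007) use it for mildly explosive roots. Solving explosive roots backward in time and stable roots forward is standard; see Beare et al. (2024, Section 2). Blumensaat (2026) notes, for a fixed explosive root, that geometric growth makes crude bounds on cross terms sufficient. The geometric rise and fall is described in Kurozumi and Skrobotov (2023, Section 3), and our unit root calculation is that of Phillips (1987), as in KS. Our contribution is to anchor all four regimes at the peak, so that one bound serves for every statistic.

Section 2 sets out the model. Section 3 defines the statistics and states the theorems, numbered as in KS. Section 4 concludes, and the appendix contains all proofs.

## 2 Model and Assumptions

For $t=1,\dots,T$, let

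$$y_t=\phi_ty_{t-1}+\varepsilon_t,\qquad
\phi_t=\begin{cases}\phi_a=1+\rho_a,& T_e<t\le T_c,\\ \phi_b=1-\rho_b,& T_c<t\le T_r,\\ 1,&\text{otherwise}.\end{cases}$$

Here $y_0=o_p(\sqrt T)$, $\rho_a=a/T^\alpha$, and $\rho_b=b/T^\beta$, with $a,b>0$ and $0<\alpha,\beta<1$. The emergence, collapse, and recovery dates $T_e,T_c,T_r$ have limiting sample fractions $0<\lambda_e<\lambda_c<\lambda_r<1$. Write $X_t=\sum_{s\le t}\varepsilon_s$.

**Assumption 1.** The shocks are martingale differences with $\sup_tE\varepsilon_t^2<\infty$. For some $\sigma>0$ and a standard Brownian motion $W$ on $[0,1]$,

$$\frac1T\sum_{t\le Tr}\varepsilon_t^2\xrightarrow{p}r\sigma^2\ \text{ for each } r\in[0,1],\qquad \frac{X_{\lfloor T\cdot\rfloor}}{\sqrt T}\Rightarrow\sigma W(\cdot).$$

We refer to the second condition as the FCLT. Assumption 1 is implied by the assumption of KS.

Let $\hat\phi_a=1+\hat\rho_a$ and $\hat\phi_b=1-\hat\rho_b$ be the OLS coefficients over $(\hat T_e,T_c]$ and $(T_c,\hat T_r]$. The dates $\hat T_e<T_c<\hat T_r$ may be the true ones or arbitrary estimates. As in KS, the dates appearing explicitly in the statistics are the true ones, and $\hat\sigma^2$ is a consistent estimator of $\sigma^2$.

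**Remark 1.** The appendix also verifies two facts under Assumption 1.

- (a) The full-sample residual variance over the true regimes, with $\Delta y_t$ as the residual in the random walk regimes, is consistent.
- (b) The least squares date $\hat T_c$ from a one-break AR(1) fit equals $T_c$ with probability tending to one. It may therefore replace $T_c$ throughout.

## 3 Limiting Distributions of the Tests

For a window $(i,j]$, put

$$S_{ij}=\sum_{t=i+1}^jy_{t-1}^2,\qquad D_{ij}=\sum_{t=i+1}^jy_{t-1}\Delta y_t,\qquad t_{ij}=\frac{D_{ij}}{\hat\sigma\sqrt{S_{ij}}}.$$

Each hypothesis states that a given break occurs at $T_1$, where $T_1/T\to\lambda_1$. It is tested on the two regimes adjoining that break. Let $n$ be their total length, and let $m=\lfloor n\epsilon\rfloor$ for a trimming fraction $\epsilon>0$. A starred fraction such as $\lambda_1^*$ is a limiting relative position within this subsample.

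The "12" statistics use windows $(T_1,j]$ with $j\ge T_1+m$, and the "21" statistics use windows $(i,T_1]$ with $i\le T_1-m$. Every search range is understood to contain a positive fraction of the sample. In each statistic, $i^*$ or $j^*$ is the date optimizing its own numerator. A dot in a subscript stands for both $a$ and $b$, and divergence is in probability. For a continuous process $V$, let

$$ADF_V(r,s)=\frac{V^2(s)-V^2(r)-(s-r)}{2\left(\int_r^sV^2\right)^{1/2}}.$$

### 3.1 Tests for the Emergence Date of a Bubble

Here $n=T_c$, $j\le T_c$, and $i\ge1$. With $L_{ij}=2D_{ij}-\hat\rho_aS_{ij}$ and $h_j=\hat\phi_a^{\,j-T_1}$, the statistics of KS are

$$\mathrm{LR}^e_{a,12}=\frac{\min_jL_{T_1j}}{T\hat\sigma^2h_{j^*}^2/2},\qquad
\mathrm{LR}^e_{b,12}=\frac{\min_j(y_j^2-\hat\rho_aS_{T_1j})}{T\hat\sigma^2h_{j^*}^2/2},$$

$$\mathrm{EM}^e_{a,12}=\frac{\sum_jt_{T_1j}}{h_{T_c}\sqrt{T/(2\hat\rho_a)}},\qquad
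\mathrm{EM}^e_{b,12}=\frac{\min_jt_{T_1j}}{h_{j^*}\sqrt{T\hat\rho_a/2}},$$

$$\mathrm{LR}^e_{a,21}=\frac{\max_iL_{iT_1}}{n^2\hat\rho_a\hat\sigma^2},\qquad
\mathrm{EM}^e_{a,21}=\frac1n\sum_it_{iT_1},\qquad
\mathrm{EM}^e_{b,21}=\max_it_{iT_1}.$$

**Theorem 1.** Under Assumption 1 and $H_0:T_e=T_1$,

$$\mathrm{LR}^e_{\cdot,12}\Rightarrow W^2(\lambda_1),\qquad \mathrm{EM}^e_{\cdot,12}\Rightarrow|W(\lambda_1)|,\qquad \mathrm{LR}^e_{a,21}\Rightarrow-\int_{\lambda_1^*-\epsilon}^{\lambda_1^*}W^2,$$

$$\mathrm{EM}^e_{a,21}\Rightarrow\int_0^{\lambda_1^*-\epsilon}ADF_W(r,\lambda_1^*)\,dr,\qquad
\mathrm{EM}^e_{b,21}\Rightarrow\sup_{0\le r\le\lambda_1^*-\epsilon}ADF_W(r,\lambda_1^*).$$

**Theorem 2.** Let Assumption 1 hold.

- (i) If $\lambda_e>\lambda_1$, the four 12 statistics are $o_p(1)$ and the three 21 statistics are $O_p(1)$.
- (ii) If $\lambda_e<\lambda_1$, all seven statistics tend to $\infty$.

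### 3.2 Tests for the Collapse Date of a Bubble

Here $n=T_r-T_e$, $j\le T_r$, and $i\ge1$. With $L_{ij}=2D_{ij}+(\hat\rho_b-\hat\rho_a)S_{ij}$ and $h=\hat\phi_a^{\,T_1-T_e}$, define

$$\mathrm{LR}^c_{a,12}=\frac{2\hat\rho_b\max_jL_{T_1j}}{T\hat\sigma^2h^2(\hat\rho_a+\hat\rho_b)},\qquad
\mathrm{LR}^c_{a,21}=\frac{2\hat\rho_a\min_iL_{iT_1}}{T\hat\sigma^2h^2(\hat\rho_a+\hat\rho_b)}.$$

The statistics $\mathrm{EM}^c_{a,12}$ and $\mathrm{EM}^c_{b,12}$ are the average and the maximum of $t_{T_1j}/(h\sqrt{T\hat\rho_b/2})$. Likewise, $\mathrm{EM}^c_{a,21}$ and $\mathrm{EM}^c_{b,21}$ are the average (over $i>T_e$) and the minimum of $t_{iT_1}/(h\sqrt{T\hat\rho_a/2})$.

**Theorem 3.** Under Assumption 1 and $H_0:T_c=T_1$,

$$\mathrm{LR}^c_{a,12}\Rightarrow-W^2(\lambda_e),\quad \mathrm{EM}^c_{\cdot,12}\Rightarrow-|W(\lambda_e)|,\quad \mathrm{LR}^c_{a,21}\Rightarrow W^2(\lambda_e),\quad \mathrm{EM}^c_{\cdot,21}\Rightarrow|W(\lambda_e)|.$$

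Some results under the alternative need the true date to lie outside the trimmed neighborhood of $T_1$:

**(S)** The relative position of the true date in the subsample differs from $\lambda_1^*$ by more than $\epsilon$.

Let $\theta=\lim(T_r-T_c)\rho_a\rho_b/2$. Thus $\theta=0$ if $\alpha+\beta>1$, and $\theta=\infty$ if $\alpha+\beta<1$.

**Theorem 4.** Let Assumption 1 hold.

- (i) If $\lambda_c>\lambda_1$, the 21 statistics are $O_p(1)$. If (S) also holds, then $\mathrm{LR}^c_{a,12},\mathrm{EM}^c_{b,12}\to\infty$, while $\mathrm{EM}^c_{a,12}$ tends to $\infty$ for $\theta<1$ and to $-\infty$ for $\theta>1$.
- (ii) If $\lambda_c<\lambda_1$, all six statistics are $o_p(1)$.

KS state that $\mathrm{EM}^c_{a,12}\to\infty$ in (i) for all $\alpha$ and $\beta$. This test rejects for large values, so it is in fact inconsistent when $\alpha+\beta<1$. In the simulations reported in their main text, $(T_r-T_c)\rho_a\rho_b/2\le0.018$, far below the threshold.

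### 3.3 Tests for the Recovery Date of a Bubble

Here $n=T-T_c$, $j\le T$, and $i\ge T_c+m$. Like KS, we take $\alpha\ne\beta$. With $L_{ij}=2D_{ij}+\hat\rho_bS_{ij}$ and $h_i=\hat\phi_a^{\,T_c-T_e}\hat\phi_b^{\,i-T_c}$, define

$$\mathrm{LR}^r_{a,12}=\frac{\min_jL_{T_1j}}{T\hat\sigma^2h_{T_1}^2\hat\rho_b(j^*-T_1)},\qquad
\mathrm{EM}^r_{a,12}=\frac1n\sum_jt_{T_1j},\qquad \mathrm{EM}^r_{b,12}=\min_jt_{T_1j},$$

$$\mathrm{LR}^r_{a,21}=\frac{\max_iL_{iT_1}}{T\hat\sigma^2h_{i^*}^2/2},\qquad
\mathrm{LR}^r_{b,21}=\frac{\max_i(L_{iT_1}-y_{T_1}^2)}{T\hat\sigma^2h_{i^*}^2/2},$$

$$\mathrm{EM}^r_{a,21}=\frac{\sum_it_{iT_1}}{h_{T_c+m}\sqrt{T/(2\hat\rho_b)}},\qquad
\mathrm{EM}^r_{b,21}=\frac{\max_it_{iT_1}}{h_{i^*}\sqrt{T\hat\rho_b/2}}.$$

**Theorem 5.** Under Assumption 1 and $H_0:T_r=T_1$, with $\alpha\neq\beta$,

$$\mathrm{EM}^r_{a,12}\Rightarrow\int_{\lambda_1^*+\epsilon}^1\tau(s)\,ds,\qquad \mathrm{EM}^r_{b,12}\Rightarrow\inf_{\lambda_1^*+\epsilon\le s\le1}\tau(s),$$

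where $\tau$ and the other limits are as follows, with $V=W-W(\lambda_1^*)$.

- (i) If $\alpha<\beta$, then $\tau(s)=V(s)/\sqrt{s-\lambda_1^*}$. Moreover, $\mathrm{LR}^r_{a,12}\Rightarrow W^2(\lambda_e)$, $\mathrm{LR}^r_{\cdot,21}\Rightarrow-W^2(\lambda_e)$, and $\mathrm{EM}^r_{\cdot,21}\Rightarrow-|W(\lambda_e)|$.
- (ii) If $\alpha>\beta$, then $\tau(s)=ADF_V(\lambda_1^*,s)$. Moreover, $\mathrm{LR}^r_{a,12}\to\infty$ and the 21 statistics tend to $-\infty$.

**Theorem 6.** Let Assumption 1 hold.

- (i-a) If $\alpha<\beta$ and $\lambda_r>\lambda_1$, then $\mathrm{LR}^r_{a,12}=o_p(1)$, $\mathrm{EM}^r_{\cdot,12}\to-\infty$, and the 21 statistics are $O_p(1)$.
- (i-b) If $\alpha<\beta$ and $\lambda_r<\lambda_1$, then $\mathrm{LR}^r_{a,12}\to\infty$ and $\mathrm{EM}^r_{\cdot,12},\mathrm{EM}^r_{a,21}=O_p(1)$. Under (S), also $\mathrm{LR}^r_{\cdot,21}\to\infty$ and $\mathrm{EM}^r_{b,21}=o_p(1)$.
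- (ii-a) If $\alpha>\beta$ and $\lambda_r>\lambda_1$, the 21 statistics tend to $-\infty$. Under (S), so do the 12 statistics.
- (ii-b) If $\alpha>\beta$ and $\lambda_r<\lambda_1$, the three LR statistics tend to $\infty$, $\mathrm{EM}^r_{\cdot,12}=O_p(1)$, and $|\mathrm{EM}^r_{\cdot,21}|\to\infty$.

In (ii-a), KS print $+\infty$ for $\mathrm{LR}^r_{\cdot,21}$, although their proof gives the negative sign.

**Remark 2.** KS do not state (S), but their proofs evaluate the statistics at the true date. The condition cannot be dropped from any of the three places where it appears.

## 4 Concluding Remarks

On windows where the bubble is exponentially large, the data are a single random multiple of a known curve, up to a polynomial error. This explains why so many of the limits above are functions of $W(\lambda_e)$ alone. It also handles windows that contain the peak, which is how the threshold in Theorem 4 arises.

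We have not treated $\alpha=\beta$ for the recovery date, the boundary $\theta=1$, or the effect of estimating $T_e$ and $T_r$ where they appear explicitly in the statistics.

## References

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics*, 30:676–687.

Beare, B. K., Franchi, M., and Howlett, P. (2024). The general solution to an autoregressive law of motion. arXiv:2402.01966.

Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

Elliott, G. and Müller, U. K. (2007). Confidence sets for the date of a single break in linear time series regressions. *Journal of Econometrics*, 141:1196–1218.

Eo, Y. and Morley, J. (2015). Likelihood-ratio-based confidence sets for the timing of structural breaks. *Quantitative Economics*, 6:463–497.

Harvey, D. I., Leybourne, S. J., and Sollis, R. (2017). Improving the accuracy of asset price bubble start and end date estimators. *Journal of Empirical Finance*, 40:121–138.

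Kurozumi, E. and Hayakawa, K. (2009). Asymptotic properties of the efficient estimators for cointegrating regression models with serially dependent errors. *Journal of Econometrics*, 149:118–135.

Kurozumi, E. and Skrobotov, A. (2023). On the asymptotic behavior of bubble date estimators. *Journal of Time Series Analysis*, 44:359–373.

Kurozumi, E. and Skrobotov, A. (2025). Confidence sets for the emergence, collapse, and recovery dates of a bubble. arXiv:2511.16172.

Pang, T., Du, L., and Chong, T. T.-L. (2021). Estimating multiple breaks in nonstationary autoregressive models. *Journal of Econometrics*, 221:277–311.

Phillips, P. C. B. (1987). Time series regression with a unit root. *Econometrica*, 55:277–301.

Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. *Journal of Econometrics*, 136:115–130.

Phillips, P. C. B., Shi, S., and Yu, J. (2015a). Testing for multiple bubbles: Historical episodes of exuberance and collapse in the S&P 500. *International Economic Review*, 56:1043–1078.

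Phillips, P. C. B., Shi, S., and Yu, J. (2015b). Testing for multiple bubbles: Limit theory of real-time detectors. *International Economic Review*, 56:1079–1134.

Phillips, P. C. B., Wu, Y., and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: When did exuberance escalate asset values? *International Economic Review*, 52:201–226.

## Appendix

We write $x\sim x'$ if $x/x'\xrightarrow{p}1$. The symbols $\sim$, $O_p$, and $o_p$ are uniform over the dates concerned, so the relations may be evaluated at random dates and summed over terms of one sign.

Throughout, $\eta>0$ is a small constant, and $T$ is large enough that $0<\phi_b<1<\phi_a<2$. A quantity is *exponentially large* if, for some $c>0$, it exceeds $\exp(T^c)$ with probability tending to one. Its reciprocal is then *exponentially small*. Both $\phi_a^{\eta T}$ and $\phi_b^{-\eta T}$ are exponentially large. Define

$$g_0=1,\qquad g_t=\phi_1\cdots\phi_t,\qquad \xi=\frac{y_{T_c}}{g_{T_c}},\qquad Z=\frac{\xi}{\sigma\sqrt T}.$$

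**Lemma 1.** Inequality (1) holds, and $Z=X_{T_e}/(\sigma\sqrt T)+o_p(1)\Rightarrow W(\lambda_e)$.

*Proof.* The error $u_t=y_t-\xi g_t$ satisfies $u_t=\phi_tu_{t-1}+\varepsilon_t$ and $u_{T_c}=0$. For $t>T_c$ we have $\phi_t\le1$, so $|u_t|\le|u_{t-1}|+|\varepsilon_t|$. For $t\le T_c$ we have $\phi_t\ge1$, so $|u_{t-1}|\le|u_t|+|\varepsilon_t|$. This proves (1).

Next, $\xi-y_{T_e}=\sum_{k=1}^{T_c-T_e}\phi_a^{-k}\varepsilon_{T_e+k}$ has second moment at most $\sup_tE\varepsilon_t^2/(\phi_a^2-1)=o(T)$. ∎

Since $W(\lambda_e)\ne0$ almost surely and $\sum|\varepsilon_t|=O_p(T)$, Lemma 1 gives

$$y_t/\xi=g_t+O_p(\sqrt T). \tag{A.1}$$

Multiplying out, with $G=\max(1,g_i,\dots,g_j)$, we obtain for all windows

$$\frac{S_{ij}}{\xi^2}=\sum_{t=i+1}^jg_{t-1}^2+O_p(T^2G),\qquad
\frac{D_{ij}}{\xi^2}=\sum_{t=i+1}^j(\phi_t-1)g_{t-1}^2+O_p(T^2G). \tag{A.2}$$

Call $(i,j]$ *rising* if $j\le T_c$ and $j-\max(i,T_e)\ge\eta T$.

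**Lemma 2.** On rising windows,

$$y_j^2\sim2D_{ij}\sim2\rho_aS_{ij}\sim\xi^2g_j^2,\qquad\text{and hence}\qquad t_{ij}\sim|Z|g_j\sqrt{T\rho_a/2}.$$

Moreover, $\hat\phi_a-\phi_a=o_p(1/T)$, so $\hat\rho_a\sim\rho_a$ and $\hat\phi_a^k\sim\phi_a^k$ for $0\le k\le T$.

*Proof.* The two sums in (A.2) equal

$$\frac{g_j^2-g_i^2}{\phi_a^2-1}+O(T)\qquad\text{and}\qquad\frac{g_j^2-g_i^2}{\phi_a+1}.$$

As $g_j\ge g_j/g_i\ge\phi_a^{\eta T}$, the first claim follows from (A.1) and (A.2).

For any $i<T_c$, (A.2) gives $D_{iT_c}-\rho_aS_{iT_c}=\xi^2O_p(T^2g_{T_c})$, because $g_{t-1}=1$ in every term with $\phi_t\ne\phi_a$. Dividing by $S_{iT_c}\ge y_{T_c-1}^2\sim\xi^2g_{T_c}^2$ yields $\hat\phi_a-\phi_a=O_p(T^2/g_{T_c})$. ∎

**Proof of Theorem 1.** The windows $(T_1,j]$ are rising, and $h_j\sim g_j/g_{T_1}$. By Lemma 2, both $L_{T_1j}$ and $y_j^2-\hat\rho_aS_{T_1j}$ are $\sim\xi^2g_j^2/2$. Using the formula for $t_{T_1j}$ and $\sum_jg_j\sim g_{T_c}/\rho_a$, we get

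$$\mathrm{LR}^e_{\cdot,12}\sim g_{T_1}^2Z^2,\qquad \mathrm{EM}^e_{\cdot,12}\sim g_{T_1}|Z|. \tag{A.3}$$

Under $H_0$, $g_{T_1}=1$, and Lemma 1 gives these four limits.

Up to $T_1$ the process is a random walk. The law of large numbers in Assumption 1 is uniform by monotonicity, so

$$2D_{ij}=y_j^2-y_i^2-\sum_{t=i+1}^j(\Delta y_t)^2=y_j^2-y_i^2-\sigma^2(j-i)+o_p(T). \tag{A.4}$$

Put $i=\lfloor nr\rfloor$ with $0\le r\le\lambda_1^*-\epsilon$. Since $\int_{\lambda_1^*-\epsilon}^{\lambda_1^*}W^2>0$ almost surely, the FCLT and the continuous mapping theorem give, as processes in $r$,

$$D_{iT_1}=O_p(T),\qquad \frac{S_{iT_1}}{n^2\sigma^2}\Rightarrow\int_r^{\lambda_1^*}W^2,\qquad t_{iT_1}\Rightarrow ADF_W(r,\lambda_1^*). \tag{A.5}$$

Integrating and maximizing give the two EM limits. Finally, $T\rho_a\to\infty$ implies $\mathrm{LR}^e_{a,21}=-S_{T_1-m,T_1}/(n^2\sigma^2)+o_p(1)$. ∎

**Proof of Theorem 2.** (i) Relation (A.5) still holds, so the 21 statistics are $O_p(1)$. On any window, (A.1) and the Cauchy–Schwarz inequality give

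$$y_j^2,\ S_{ij},\ D_{ij}=O_p(T^3G^2),\qquad \hat\sigma^2t_{ij}^2\le\sum_{t=i+1}^j(\Delta y_t)^2=O_p(T^3G^2). \tag{A.6}$$

On $(T_1,j]$, the ratio $G/h_j\sim\phi_a^{-(\min(j,T_e)-T_1)}$ is exponentially small. Hence the 12 statistics are $o_p(1)$.

(ii) Relation (A.3) still holds, and $g_{T_1}$ is now exponentially large. The windows $(i,T_1]$ are rising, so $L_{iT_1}$ and $t_{iT_1}$ are exponentially large as well. ∎

Call $(i,j]$ *falling* if $i\ge T_c$, $\min(j,T_r)-i\ge\eta T$, and $g_i\ge T^3$.

**Lemma 3.** On falling windows, $y_j^2=o_p(\xi^2g_i^2)$ and

$$-2D_{ij}\sim2\rho_bS_{ij}\sim\xi^2g_i^2,\qquad t_{ij}\sim-|Z|g_i\sqrt{T\rho_b/2}.$$

Moreover, $\hat\phi_b-\phi_b=o_p(1/T)$, so $\hat\rho_b\sim\rho_b$ and $\hat\phi_b^k\sim\phi_b^k$ for $0\le k\le T$.

*Proof.* The sums in (A.2) are now $(g_i^2-g_j^2)/(1-\phi_b^2)+O(Tg_j^2)$ and $-(g_i^2-g_j^2)/(1+\phi_b)$. Here $G=g_i$ and $g_j/g_i\le\phi_b^{\eta T}$, which gives the first claims.

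For any $j>T_c$, (A.2) gives $D_{T_cj}+\rho_bS_{T_cj}=\xi^2O_p(T^2g_{T_c}+Tg_{T_r}^2)$. Divide by $S_{T_cj}\ge\xi^2g_{T_c}^2$. ∎

**Proof of Theorem 3.** We have $h\sim g_{T_1}$. The windows $(i,T_1]$ are rising and the windows $(T_1,j]$ are falling, so

$$L_{iT_1}\sim(\rho_a+\rho_b)\frac{\xi^2g_{T_1}^2}{2\rho_a},\qquad L_{T_1j}\sim-(\rho_a+\rho_b)\frac{\xi^2g_{T_1}^2}{2\rho_b}.$$

With the formulas for $t_{ij}$, the statistics are $\sim-Z^2$, $-|Z|$, $Z^2$, and $|Z|$, in the order stated. ∎

**Proof of Theorem 4.** Part (ii) follows from (A.6), since $G\le g_{T_c}$ and $g_{T_c}/h$ is exponentially small.

In (i), the 21 statistics behave as in Theorem 3. Under (S), the rising window $(T_1,T_c]$ is in the search range, and $g_{T_c}/h$ is exponentially large. Both maximum statistics therefore tend to $\infty$.

For the average, put $q_j=\sum_{t=T_1+1}^jg_{t-1}^2$ and $q=q_{T_r}\sim g_{T_c}^2(\rho_a+\rho_b)/(2\rho_a\rho_b)$. By (A.2), $S_{T_1j}\sim\xi^2q_j$. For $j\le T_c$ we have $D_{T_1j}\sim\xi^2g_j^2/2$, while for $j>T_c$,

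$$\begin{aligned}\frac{D_{T_1j}}{\xi^2}&=\frac{g_{T_c}^2-g_{T_1}^2}{1+\phi_a}-\frac{g_{T_c}^2-g_j^2}{1+\phi_b}+O_p(T^2g_{T_c})\\
&=(1+o_p(1))\frac{g_j^2}{2}-(1+o_p(1))\frac{\rho_a\rho_bq}{2}.\end{aligned} \tag{A.7}$$

Consequently,

$$\frac{\hat\sigma}{|\xi|\sqrt q}\sum_jt_{T_1j}=(1+o_p(1))\sum_j\frac{g_j^2}{2\sqrt{qq_j}}-(1+o_p(1))\frac{\rho_a\rho_b}{2}\sum_{j>T_c}\sqrt{\frac{q}{q_j}}.$$

Since $q_{j+1}-q_j=g_j^2=O(\rho_aq_j)$, the terms of the first sum are $\sim(\sqrt{q_{j+1}}-\sqrt{q_j})/\sqrt q$. That sum tends to 1, because $q_{T_1+m}/q\to0$ under (S).

In the second sum, $q_j\sim q$ once $j-T_c\ge\eta T$. Concavity of $q_j$ after $T_c$ gives $q_j\ge q(j-T_c)/T$, so the earlier terms total at most $2\sqrt\eta\,T$. As $\eta$ is arbitrary, the second sum is $\sim T_r-T_c$.

The right side thus tends to $1-\theta$. Since $\sqrt q/h$ is exponentially large, the claim follows. ∎

When $\alpha>\beta$, the curve $g_t$ dies out during the collapse, and we need the following description of what remains.

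**Lemma 4.** Let $\alpha>\beta$. For dates at or after $T_c+m$, we have $y_t=X_{\max(t,T_r)}-X_{T_r}+o_p(\sqrt T)$, and (A.4) holds. If also $j\le T_r$, then $2\rho_bS_{ij}=\sigma^2(j-i)+o_p(T)$.

*Proof.* On $[T_c,T_r]$, $u_t=\sum_{s=T_c+1}^t\phi_b^{t-s}\varepsilon_s$. Let $k=\lfloor T^{(1+\beta)/2}\rfloor$. The terms with $t-s\ge k$ total at most $\phi_b^k\sum|\varepsilon_s|=o_p(1)$. By summation by parts, the rest is a convex combination of increments $X_t-X_{t-l}$ with $l\le k$, and these are uniformly $o_p(\sqrt T)$ by the FCLT. Since $g_t$ is exponentially small for $t\ge\min(T_c+m,T_r)$, the first claim follows.

For $\delta>0$, the martingale $\sum u_{t-1}1\{|u_{t-1}|\le\delta\sqrt T\}\varepsilon_t$ on $(T_c,T_r]$ has variance at most $\delta^2T^2\sup_tE\varepsilon_t^2$. The truncation is inactive with probability tending to one. As $\delta$ is arbitrary, Doob's inequality gives $M_{ij}:=\sum_{t=i+1}^jy_{t-1}\varepsilon_t=o_p(T)$ for $j\le T_r$. Squaring the recursion and summing,

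$$(1-\phi_b^2)S_{ij}=y_i^2-y_j^2+2\phi_bM_{ij}+\sum_{t=i+1}^j\varepsilon_t^2=\sigma^2(j-i)+o_p(T).$$

Together with $D_{ij}=M_{ij}-\rho_bS_{ij}$, this gives (A.4) up to $T_r$. That relation also holds after $T_r$, and it is additive over adjacent windows. ∎

**Proof of Theorems 5(i) and 6(i).** When $\alpha<\beta$, both $g_t$ and $h_t$ are exponentially large on $[T_c,T]$, and $h_t\sim g_t$ up to $T_r$.

*The 12 statistics.* If $\lambda_1<\lambda_r$, the windows are falling. Hence $t_{T_1j}\to-\infty$ uniformly, and $\mathrm{LR}^r_{a,12}\sim-Z^2/\{2\rho_b(j^*-T_1)\}=o_p(1)$.

If $T_1\ge T_r$, we use that $y_t=\xi g_{T_r}\{1+o_p(1/T)\}$ for $t\ge T_r$, by (A.1). For $i\ge T_r$ and $j-i\ge m$, this gives

$$L_{ij}\sim\rho_b(j-i)\xi^2g_{T_r}^2,\qquad t_{ij}=\operatorname{sign}(\xi)\frac{X_j-X_i}{\sigma\sqrt{j-i}}+o_p(1). \tag{A.8}$$

Thus $\mathrm{LR}^r_{a,12}\sim Z^2\phi_b^{-2(T_1-T_r)}$. By Lemma 1, the limiting sign is independent of the later Brownian increments, whose law is symmetric. The sign may therefore be dropped, which gives the EM limits under the null and the bound $O_p(1)$ in (i-b).

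*The 21 statistics.* If $T_1\le T_r$, the windows are falling. Then $L_{iT_1}\sim-\xi^2g_i^2/2$, the term $y_{T_1}^2$ is negligible, and $\sum_ig_i\sim g_{T_c+m}/\rho_b$. The LR statistics are therefore $\sim-Z^2$, and the EM statistics are $\sim-|Z|$.

Now let $\lambda_1>\lambda_r$. The sum $\sum_{t>i}(\Delta g_t)^2$ is at most $\rho_bg_i^2$ for $i<T_r$ and is zero otherwise. By (1) and the inequality in (A.6), $t_{iT_1}=O_p(h_i\sqrt{T\rho_b})$. Summing over $i$ gives $\mathrm{EM}^r_{a,21}=O_p(1)$.

Assume (S) as well. By (A.2), $L_{t-1,t}\sim\{2(\phi_t-1)+\rho_b\}\xi^2g_{t-1}^2$, which is negative for $t\le T_r$ and positive afterwards. With probability tending to one, both LR numerators are therefore maximized at $i^*=\max(T_r,T_c+m)$. By (A.8), $\mathrm{LR}^r_{\cdot,21}\ge(2+o_p(1))\rho_bmZ^2\to\infty$.

Lastly, $D_{iT_1}\le\sum_{t=i+1}^{T_1}y_{t-1}\varepsilon_t$, with equality at $i=T_1-m$. The Cauchy–Schwarz inequality gives $|\max_it_{iT_1}|=O_p(\sqrt T)$, so $\mathrm{EM}^r_{b,21}=o_p(1)$. ∎

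**Proof of Theorems 5(ii) and 6(ii).** When $\alpha>\beta$, every denominator containing $h$ is exponentially small. Put $V(s)=W(\max(s,\lambda_r^*))-W(\lambda_r^*)$. Lemma 4 describes two kinds of windows.

- (a) If $j\le T_r$ and $j-i\ge m$, then $L_{ij}\sim-\sigma^2(j-i)/2$ and $t_{ij}\sim-\sqrt{\rho_b(j-i)/2}\to-\infty$.
- (b) If $j-\max(i,T_r)\ge\eta T$, the argument for (A.5) gives $t_{ij}\Rightarrow ADF_V$ as a process in the rescaled endpoints. Also $L_{ij}\sim L_{ij}-y_j^2\sim\rho_bS_{ij}\to\infty$.

If $T_1\le T_r$, the 21 windows are of kind (a). If $T_1\ge T_r$, the 12 windows are of kind (b). This proves Theorem 5(ii), the 21 claims in (ii-a), and the 12 claims in (ii-b).

For the rest of (ii-a), condition (S) makes a positive fraction of the 12 windows of kind (a). This settles the two minima. For the sum, it suffices that the remaining $t_{T_1j}$ be bounded above in probability. Those with $j\ge T_r+\eta T$ are of kind (b). For $T_r<j<T_r+\eta T$, Lemma 4 gives

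$$2D_{T_1j}\le\max_{l\le\eta T}(X_{T_r+l}-X_{T_r})^2-\sigma^2(T_r-T_1)+o_p(T).$$

For small $\eta$, this is negative with limiting probability arbitrarily close to one.

For the rest of (ii-b), the 21 windows are of kind (b), so the LR statistics tend to $\infty$. It remains to show that the supremum and the integral of $ADF_V(r,\lambda_1^*)$ over $[\epsilon,\lambda_1^*-\epsilon]$ are almost surely nonzero. Let $N=V(\lambda_1^*)$. The supremum vanishes only if $N^2=\min_r\{V^2(r)+\lambda_1^*-r\}$. This event has probability zero given the path up to $\lambda_1^*-\epsilon$.

For the integral, write $V(s)=V_0(s)+N(s-\lambda_r^*)^+/(\lambda_1^*-\lambda_r^*)$, where the bridge $V_0$ is independent of $N$. For almost every $V_0$, the denominator of $ADF_V$ is positive for all $r$ and $N$, so the integral is real analytic in $N$. It tends to $\infty$ as $N\to\infty$. It therefore has only countably many zeros, which $N$ avoids almost surely. ∎

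**Proof of Remark 1.** (a) In each of the two bubble regimes, OLS lowers the sum of squared shocks by $(\sum y_{t-1}\varepsilon_t)^2/\sum y_{t-1}^2$. Let $q=\sum g_{t-1}^2\ge g_{T_c}^2/4$ over that regime. By (A.1), the denominator is $\sim\xi^2q$, and

$$\xi^{-1}\sum y_{t-1}\varepsilon_t=\sum g_{t-1}\varepsilon_t+O_p(T^{3/2})=O_p(\sqrt q).$$

Hence $T\hat\sigma^2=\sum_{t=1}^T\varepsilon_t^2+O_p(1)$.

(b) With the break at $T_c$, the coefficients $(\phi_a,\phi_b)$ leave residuals that are all $O_p(T(1+g_{T_r}))$, by (1). With any other break, one coefficient must serve both $t=T_c$ and $t=T_c+1$. It misses $\phi_a$ or $\phi_b$ by at least $\rho_a/2$, so some residual has size at least $(1+o_p(1))\rho_a|\xi|g_{T_c}/2$. Since $g_{T_c}/(1+g_{T_r})$ is exponentially large, $T_c$ is the unique minimizer with probability tending to one. ∎

**Proof of Remark 2.** Let the distance in (S) lie strictly between $0$ and $\epsilon$. In Theorem 4(i), (A.7) makes every $D_{T_1j}$ negative, so $\mathrm{EM}^c_{b,12}<0$ with probability tending to one. In Theorem 6(i-b), all 21 windows are falling, so $\mathrm{LR}^r_{\cdot,21}\Rightarrow-W^2(\lambda_e)$. In Theorem 6(ii-a), all 12 windows are of kind (b), so $\mathrm{EM}^r_{\cdot,12}=O_p(1)$. ∎
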